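\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\gw}{\mathrm{GW}}
\newcommand{\orc}{\mathrm{or}}

\title{Efficient Inference on Heterogeneous Quantile Treatment Effects with Pooled Regression Rank-Scores}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The effect of a treatment can vary with both the covariates and the quantile level. Giessing and Wang proved that a rank-score debiased estimator of the resulting curve converges to a Gaussian process in sparse high-dimensional models. We improve this limit by pooling rank-scores across quantile levels. Our weak convergence theorem needs no sparsity of the dual solution, allows rougher and less sparse quantile functions, and gives a variance that is never larger and can be smaller by any factor. If the heteroscedasticity varies roughly with the level, the limit does not depend on the design at all: it is the limit one would get if every observation had the covariates of interest. We prove that the estimator attains the exact local minimax risk for the whole curve in this rough regime, and in the smooth regime outside a small set of critical sparsity levels.
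\end{abstract}

\section{Introduction}

\subsection{Motivation}

A treatment may act differently on different people and on different parts of the outcome distribution. The heterogeneous quantile treatment effect (HQTE) curve records both kinds of variation. In a linear quantile regression model with covariates $X\in\R^p$ and $s$-sparse coefficients $\theta(\tau)$, it has the form $\tau\mapsto z'\theta(\tau)$, $\tau\in\T$.

Giessing and Wang (2023, Theorems 1 and 2), henceforth GW, construct an estimator of this curve whose error, scaled by $\sqrt n$, converges in $\ell^\infty(\T)$ to a Gaussian process. Its covariance is the limit of
\begin{equation}\label{eq:H}
H(\tau,\tau')=\E[\phi^\gw_\tau\phi^\gw_{\tau'}],\qquad
\phi^\gw_\tau=f_\tau(X)\,X'\Omega_\tau^{-1}z\;\psi_\tau .
\end{equation}
Here $f_\tau(X)$ is the conditional density at the $\tau$th quantile, $\Omega_\tau=\E[f_\tau^2(X)XX']$, and $\psi_\tau=\tau-\one\{Y\le X'\theta(\tau)\}$ is the rank-score. They assume that the dual solution $\Omega_\tau^{-1}z$ is approximately sparse and that the quantile function has three bounded derivatives. Their growth condition implies $s\log(np)\log n=o(n^{1/3})$.

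In fixed dimension, $H(\tau,\tau)$ is the efficiency bound when only the $\tau$th quantile is known to be linear (Newey and Powell, 1990). A theorem on the whole curve assumes more, namely linearity and sparsity at every level. GW leave the efficiency of the high-dimensional process open. We ask what the best limit is under these assumptions.

\subsection{Contribution and outline of the paper}

\begin{itemize}
\item \emph{Statistical methodology:} We correct the estimate at each level with the rank-scores of many levels. The weights solve a convex program (Section~\ref{sec:method}).

\item \emph{Weak convergence:} The estimator is asymptotically Gaussian in $\ell^\infty(\T)$, uniformly over the model, with variance at most $H(\tau,\tau)+o(1)$. Nothing is assumed about the dual solution. Under the smoothness used by GW we need only $s\log(np)=o(n^{4/9})$, and any H\"older order above $3/2$ is allowed for the quantile function (Theorem~\ref{thm:weak}).

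\item \emph{A design-free limit:} If the direction of $\dot\theta(\tau)$ varies roughly, the covariance reduces to $z'\dot\theta(\tau)\,z'\dot\theta(\tau')(\tau\wedge\tau'-\tau\tau')$, even when $p\gg n$ (Theorem~\ref{thm:oracle}). Within the smooth model of GW, the gain over \eqref{eq:H} can be arbitrarily large (Example~\ref{ex:rough}).

\item \emph{Efficiency:} We find the exact local minimax risk of the process in the exactly sparse model and show that the estimator attains it (Theorem~\ref{thm:minimax}). In the smooth regime we must exclude critical values of $s$, and we show that these are rare (Lemma~\ref{lem:gap}).
\end{itemize}
All proofs are in the Supplementary Materials.

\subsection{Prior and related work}

Debiased inference in high-dimensional quantile regression is studied by Bradic and Kolar (2017), Belloni, Chernozhukov and Kato (2019), and Yan, Wang and Zhang (2023). The closest successor to GW is Sun and Xia (2025). They obtain weak convergence for arbitrary loadings without a sparse dual solution, and they establish minimax \emph{rates}. Their correction uses one level at a time, and their bias bound (Proposition 3.1) is negligible when $s\ll n^{2/7}$, up to logarithms. The observation that balancing weights need no sparse precision matrix goes back to Javanmard and Montanari (2014); see also Athey, Imbens and Wager (2018).

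Three further lines of work are close to ours.

First, Chen, Lin, Wang and Ying (2017) show that pooling levels reduces the variance when the dimension and the number of levels are fixed. The score $S_v$ below and its continuous analogue are theirs. We let both quantities grow and attain the bound for the continuum of levels.

Second, Jankov\'a and van de Geer (2018) give efficiency bounds under sparsity of the least favorable direction. For the linear model, van de Geer (2019) shows that a dense direction can lower the attainable variance, and she proves efficiency for special designs. Our penalized dual solutions resemble her eligible pairs. To handle dense directions we imitate them by mixtures of sparse ones. Related priors appear in the sequence model in Cai and Low (2004) and Collier, Comminges and Tsybakov (2017).

Third, irregular densities are known to carry extra information in parametric regression (Chernozhukov and Hong, 2004). Theorem~\ref{thm:oracle} is a semiparametric effect of this kind. We know of no earlier version of it.

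\section{Causal framework and identification}\label{sec:frame}

Let $D\in\{0,1\}$ be the treatment, $W$ the covariates, and $Y=DY_1+(1-D)Y_0$ the outcome. Suppose that $(Y_0,Y_1)$ is independent of $D$ given $W$, and that the $\tau$th conditional quantile of $Y_d$ is $W'\theta_d(\tau)$. Put
\[
X=\big(DW',(1-D)W'\big)',\qquad \theta=(\theta_1',\theta_0')'.
\]
The conditional quantile function (CQF) of $Y$ given $X$ is then $Q(\tau|X)=X'\theta(\tau)$. The HQTE at a profile $x_0$ is $z'\theta(\tau)$ with $z=(x_0',-x_0')'$. Setting one block of $z$ to zero gives the CQF of a single arm, up to sign.

It therefore suffices to estimate $z'\theta(\cdot)$ from $n$ independent copies of $(Y,X)\in\R\times\R^p$. We do so for a general design $X$ and a fixed interval $\T=[a,b]\subset(0,1)$.

\section{Methodology}\label{sec:method}

\subsection{The pooled rank-score debiasing procedure}

The inputs are an upper bound $s\ge1$ on the sparsity, a smoothness index $\beta\in(1/2,2]$, and a slowly growing integer $m$. Put
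\[
L=\log(np),\quad r=\sqrt{sL/n},\quad h=r^{2/(2\beta+1)},\quad
\gamma=\frac1{s\sqrt L\,\log n},\quad \beta_1=\beta\wedge1 .
\]
Fix $\kappa$ with $1/(2+2\beta_1)<\kappa<(2\beta+1)/(8\beta+2)$, which is possible because $\beta>1/2$. Let $N\asymp n^\kappa$ be a multiple of $m+1$. The \emph{knots} and the \emph{fine grid} are
\[
\KK=\Big\{a+\frac{k(b-a)}{m+1}:1\le k\le m\Big\}\ \subset\
\UU=\Big\{a+\frac{j(b-a)}N:1\le j<N\Big\}.
\]
Let $\II_\KK$ and $\II_\UU$ denote piecewise linear interpolation from these grids, continued linearly to the ends of $\T$. Let $[x]$ be $x$ clipped to $[1/m,m]$. Put $\sigma_u=1$ if $u\le(a+b)/2$ and $\sigma_u=-1$ otherwise.

We use cross-fitting (Chernozhukov et al., 2018). Discard at most two observations and split the rest into three equal folds, with empirical means $\PP_1,\PP_2,\PP_3$.

\textbf{Step 1.} With $\rho_u$ the check loss, compute
\[
\hat\theta(u)\in\arg\min_\theta\ \PP_1\rho_u(Y-X'\theta)+m\sqrt{L/n}\,\|\theta\|_1
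\]
at each level $u\in\UU$ and at each shifted level $u+\sigma_u\sqrt r$.

\textbf{Step 2.} For $u\in\UU$ put $B_l=\one\{Y\le X'\hat\theta(u)+l\sigma_uh\}$ and
\[
\tilde q_u=\Big[\frac{X'\{\hat\theta(u+\sigma_u\sqrt r)-\hat\theta(u)\}}{\sigma_u\sqrt r}\Big],\qquad
Z_u=\frac{-3B_0+4B_1-B_2}{2\sigma_uh},\qquad
\tilde Y_u=2\tilde q_u-\tilde q_u^2Z_u .
\]
Thus $\tilde Y_u$ is one Newton step towards $1/f_u(X)$. Estimate the density by $\hat f_u(x)=1/[x'\hat\vartheta_u]$, where
\[
\hat\vartheta_u\in\arg\min_\vartheta\ \tfrac12\PP_2(\tilde Y_u-X'\vartheta)^2+m^3\sqrt{L/(nh)}\,\|\vartheta\|_1 .
\]

\textbf{Step 3.} Let $J$ be either $\KK$ or a singleton in $\UU$, and let $t\in J$. Put $\Gamma=(u\wedge u'-uu')_{u,u'\in J}$. For an array $v=(v_u)_{u\in J}$ of vectors in $\R^p$ define
\[
\hat g_v=\big(\hat f_u(X)X'v_u\big)_{u\in J},\qquad \hat I(v)=\PP_3\,\hat g_v'\Gamma^{-1}\hat g_v .
\]
Norms of arrays are taken entrywise. Solve
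\begin{equation}\label{eq:dual}
\hat v^{J,t}\in\arg\min_v\ \tfrac12\hat I(v)-z'v_t+\gamma\|v\|_1 ,
\end{equation}
with $\hat v^{J,t}=0$ if there is no minimizer. With weights $\hat w=\Gamma^{-1}\hat g_{\hat v^{J,t}}$, set
\[
\widehat Q^J(t)=z'\hat\theta(t)+\PP_3\sum_{u\in J}\hat w_u\big(u-\one\{Y\le X'\hat\theta(u)\}\big).
\]
Average $\widehat Q^J(t)$ over the three cyclic rotations of the folds.

\textbf{Step 4.} Write $\widehat Q^\circ(t)=\widehat Q^{\{t\}}(t)$. The \emph{pooled rank-score estimator} is
\[
\widehat Q=\II_\UU\widehat Q^\circ+\II_\KK\big(\widehat Q^\KK-\widehat Q^\circ\big).
\]
For knots $t,t'$ let $\widehat K(t,t')=\hat I(\hat v^{\KK,t},\hat v^{\KK,t'})$, using the bilinear form of $\hat I$ in the first rotation. Let $\hat c$ be the $(1-\alpha)$-quantile of $\|\II_\KK\xi\|_\infty$ for $\xi\sim N(0,\widehat K)$. The confidence band is $\widehat Q\pm\hat c/\sqrt n$.

\subsection{Heuristic explanation in terms of control variates}

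Program \eqref{eq:dual} is the Lagrangian dual of
\[
\min_w\ \tfrac12\PP_3\,w'\Gamma w\quad\text{subject to}\quad
\big\|\PP_3\,w_u\hat f_u(X)X-z\one\{u=t\}\big\|_\infty\le\gamma,\quad u\in J .
\]
For $J=\{t\}$ this is the program of GW in a different parametrization. At a level $u\ne t$ the weights balance the covariates to zero. The weighted rank-scores at that level are therefore nearly centered despite the error in $\hat\theta(u)$, and they act as control variates. They help when the pattern of heteroscedasticity changes from one level to another.

\section{Theoretical analysis}

\subsection{Regularity conditions}

Fix $M\ge1$ and assume $\|z\|_2\le M$. The law $P$ of $(Y,X)$, as well as $p$, $s$ and $z$, may depend on $n$.

\begin{condition}[Design]\label{c:design}
For all $v\in\R^p$, $\|X'v\|_{\psi_2}\le M\|v\|_2$ and $\E(X'v)^2\ge\|v\|_2^2/M$.
\end{condition}

\begin{condition}[Sparse linear CQF]\label{c:sparse}
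For all $\tau\in\T$, $Q(\tau|X)=X'\theta(\tau)$ and $\|\theta(\tau)\|_0\le s$.
\end{condition}

\begin{condition}[Smoothness]\label{c:smooth}
The curve $\theta$ is continuously differentiable. For almost every $x$, the function $\tau\mapsto q_\tau(x):=x'\dot\theta(\tau)=1/f_\tau(x)$ is at least $1/M$ on $\T$ and has $C^\beta(\T)$-norm at most $M$.
\end{condition}

Here $C^\beta$ is the H\"older space; $\beta=1$ means Lipschitz and $\beta=2$ means a Lipschitz derivative. Let $\mathcal P(s,M)$ be the class of laws satisfying Conditions~\ref{c:design}--\ref{c:smooth}.

\begin{condition}[Growth]\label{c:growth}
$sL=o(n^{2\beta/(4\beta+1)})$, $m\to\infty$, and $e^m\le\min\{\log n,\ n^{2\beta/(4\beta+1)}/(sL)\}$.
\end{condition}

When $\T$ is an interval, the assumptions of GW imply Conditions~\ref{c:design}--\ref{c:smooth} with $\beta=2$, and they imply $sL=o(n^{4/9})$. (Their bound on the largest eigenvalue appears in the supplementary theorem from which their Theorem 1 is deduced.) We have no counterpart to their Condition 9 on the dual solution.

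\subsection{Weak convergence results}

For $J$ as in Step 3, define
\[
g_v=\big(f_u(X)X'v_u\big)_{u\in J},\qquad S_v=g_v'\Gamma^{-1}(\psi_u)_{u\in J},\qquad I(v)=\E S_v^2=\E\,g_v'\Gamma^{-1}g_v .
\]
Let $v^{J,t}$ be the minimizer of
\[
\LL_{t,\gamma}(v)=\tfrac12I(v)-z'v_t+\gamma\|v\|_1 .
\]
At a knot $t$ put $\phi_t=S_{v^{\KK,t}}$, and extend $\phi$ to $\T$ by $\II_\KK$. Let $\GG_P$ be the centered Gaussian process with covariance $K_P(\tau,\tau')=\E[\phi_\tau\phi_{\tau'}]$. Let $\GG_n$ be the empirical process of the sample.

\begin{theorem}[Weak convergence of the pooled process]\label{thm:weak}
Under Condition~\ref{c:growth}, the following hold uniformly over $P\in\mathcal P(s,M)$.
\begin{itemize}
\item[(i)] $\sup_{\tau\in\T}\big|\sqrt n\{\widehat Q(\tau)-z'\theta(\tau)\}-\GG_n\phi_\tau\big|=o_P(1)$.
\item[(ii)] The bounded Lipschitz distance between the laws of $\sqrt n(\widehat Q-z'\theta)$ and $\GG_P$ in $\ell^\infty(\T)$ tends to zero. In particular, the process converges weakly whenever $K_P$ converges pointwise.
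\item[(iii)] $K_P(\tau,\tau)\le H(\tau,\tau)+O(m^{-1/2})$, uniformly in $\tau\in\T$.
\item[(iv)] If $\sup_\tau K_P(\tau,\tau)$ is bounded away from zero, the band of Step 4 covers the whole curve with probability $1-\alpha+o(1)$.
\end{itemize}
\end{theorem}

The true sparsity need not be known. One may take $s$ nearly as large as Condition~\ref{c:growth} permits.

\subsection{The gain from pooling}

Let $\phi^\orc_\tau=z'\dot\theta(\tau)\psi_\tau$, with covariance
\[
K^\orc(\tau,\tau')=z'\dot\theta(\tau)\;z'\dot\theta(\tau')\;(\tau\wedge\tau'-\tau\tau').
\]
When $z$ is a value of $X$, this is the asymptotic covariance of the sample quantile process of $n$ observations that all have $X=z$.

The distance from $K_P$ to $K^\orc$ depends on how fast $\dot\theta$ turns. Let $\Pi_t$ be the orthogonal projection onto $\dot\theta(t)^\perp$. For intervals $B\subset\T$ define
\[
\mathcal E(B)=\max\sum_i\frac{\|\Pi_{t_i}\dot\theta(t_{i+1})\|_2^2}{t_{i+1}-t_i},\qquad
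\varrho=\max_{t\in\KK}\ \inf_{B\ni t}\Big\{|B|+\frac1{\mathcal E(B)}\Big\},
\]
where the first maximum is over increasing sequences of knots in $B$.

\begin{condition}[No quadratic relations]\label{c:quad}
$\E(X'AX)^2\ge\|A\|_F^2/M$ for every symmetric matrix $A$ of rank at most four.
\end{condition}

\begin{theorem}[A design-free limit]\label{thm:oracle}
Under Conditions~\ref{c:design}--\ref{c:quad},
\[
\sup_{\tau,\tau'\in\T}|K_P(\tau,\tau')-K^\orc(\tau,\tau')|\le C\varrho^{1/4}+o(1),
\]
where $C$ depends only on $M$, $\beta$ and $\T$. If $\varrho\to0$, Theorem~\ref{thm:weak}(ii) thus holds with $\GG_P$ replaced by $z'\dot\theta(\cdot)$ times a Brownian bridge.
\end{theorem}

\begin{example}[Unbounded gain]\label{ex:rough}
Let $X_1=1$ and let $X_2,\dots,X_p$ be independent and uniform on $[-1,1]$. For a sparse vector $\theta_*$ let
\[
Q(\tau|x)=\Phi^{-1}(\tau)+x'\theta_*+x_2\int_{1/2}^\tau\omega(u)\,du,\qquad
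\omega(u)=\tfrac12\sum_{j\ge1}2^{-3j/4}\cos(2^j\pi u).
\]
Conditions~\ref{c:design}--\ref{c:smooth} and~\ref{c:quad} hold with $\beta=3/4$, and $\varrho\to0$. For $z=e_3$ we have $H(\tau,\tau)\ge3\tau(1-\tau)$ but $K^\orc=0$. The pooled estimator then has uniform error $o_P(n^{-1/2})$.

Now replace $\omega$ by a fixed partial sum. The model is smooth and $\Omega_\tau^{-1}z$ is $1$-sparse, so it lies in the setting of GW. For a long enough sum, $\limsup_n\sup_\tau K_P(\tau,\tau)/H(\tau,\tau)$ is as small as we like.
\end{example}

\begin{example}[The HQTE curve]\label{ex:hqte}
Consider the design of Section~\ref{sec:frame} with $\pi_d=\PP\{D=d\}$. Suppose that Theorem~\ref{thm:oracle} applies with $\varrho\to0$ to the law of $(Y,W)$ given $D=d$, for $d=0,1$. Then the HQTE estimator has covariance
\[
(\tau\wedge\tau'-\tau\tau')\sum_{d=0}^1\pi_d^{-1}\,x_0'\dot\theta_d(\tau)\;x_0'\dot\theta_d(\tau')+o(1).
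\]
This is the precision of a randomized trial on $n$ subjects who all have the profile $x_0$.
\end{example}

\subsection{Efficiency of the high-dimensional process}

For $P\in\mathcal P(s,M)$ define the neighborhood
\[
\mathcal N_n(P)=\Big\{P'\in\mathcal P(s,2M):\ \|P'-P\|_{TV}+\sup_{\tau\in\T}\|\dot\theta_{P'}(\tau)-\dot\theta_P(\tau)\|_2\le n^{-1/4}\Big\}.
\]
Let $\|x\|=\sup_i|\int x\,d\nu_i|$ for a fixed sequence of signed measures on $\T$ with uniformly bounded total variation. On continuous functions this includes the supremum norm, the error at one level, and the error of an integrated effect. Let $\ell:[0,\infty)\to[0,1]$ be continuous and nondecreasing. The local risk of an estimator $T$ of the curve is
\[
\mathcal R_n(T)=\sup_{P'\in\mathcal N_n(P)}\E_{P'}\,\ell\big(\sqrt n\,\|T-z'\theta_{P'}\|\big).
\]

We also need to measure how sensitive the population program is to its penalty. With $J=\KK$ put
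\[
V(\mu)=-\frac2m\sum_{t\in\KK}\min_v\LL_{t,\mu}(v),\qquad \gamma_*=\frac Ls,\qquad
\mathrm{gap}(s)=V(\gamma)-V(\gamma_*)\ge0 .
\]

\begin{theorem}[Exact local minimax risk]\label{thm:minimax}
Assume Condition~\ref{c:growth}. Let $P=P_n$ satisfy Conditions~\ref{c:design}--\ref{c:smooth} on a fixed interval $\T^+$ that contains $\T$ in its interior. Suppose that one of the following holds:
\begin{itemize}
\item[(a)] (Smooth regime) $\beta=2$, $\sup_{\tau\in\T}\|\theta(\tau)\|_0\le s/2$, and $\mathrm{gap}(s)\to0$.
\item[(b)] (Rough regime) Condition~\ref{c:quad} holds and $\varrho\to0$.
\end{itemize}
Then, with the infimum taken over all estimators,
\[
\inf_T\mathcal R_n(T)=\E\,\ell(\|\GG_P\|)+o(1)=\mathcal R_n(\widehat Q)+o(1).
\]
Moreover, $H-K_P$ equals the covariance function of $\phi^\gw-\phi$ up to a uniform $o(1)$.
\end{theorem}

The interval $\T^+$ concerns only the center $P$. The competing laws are restricted on $\T$ alone. The last assertion extends Theorem~\ref{thm:weak}(iii) to every continuous linear functional of the curve.

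\begin{lemma}[Critical sparsity levels are rare]\label{lem:gap}
Let $P$ satisfy Conditions~\ref{c:design}--\ref{c:smooth}, and let $m\le\log\log n$ not vary with $s$.
\begin{itemize}
\item[(i)] $\int_1^\infty\mathrm{gap}(s)\,ds/s\le C\log L$.
\item[(ii)] Suppose that, uniformly in $t\in\KK$, the minimizer of $\LL_{t,0}$ is within $o(1)$, in the norm $I^{1/2}$, of an array with at most $s^2/L^3$ nonzero entries. Then $\mathrm{gap}(s)\to0$.
\end{itemize}
\end{lemma}

Suppose that $\log p=n^{o(1)}$. By part (i), the set of exponents $x>0$ with $\mathrm{gap}(n^x)>\epsilon$ has Lebesgue measure tending to zero for each $\epsilon>0$. This holds for every design and loading allowed by our conditions. Part (ii) covers sparse dual solutions. In particular it covers fixed $p$ with $s\ge L^2$.

\section{Discussion}

Pooling rank-scores improves both the hypotheses and the limit of the theorem of GW. Three questions remain. First, we do not determine the minimax risk at critical sparsity levels, or for curves that fall under neither regime of Theorem~\ref{thm:minimax}. Second, the number of knots grows very slowly in our proofs. The results are asymptotic, and we have not studied finite samples. Third, when $K^\orc=0$ we show only that the error is $o_P(n^{-1/2})$. Its exact order is open.

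\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Athey, S., Imbens, G. and Wager, S. (2018). Approximate residual balancing. \emph{J. R. Stat. Soc. B} 80.

Belloni, A. and Chernozhukov, V. (2011). $\ell_1$-penalized quantile regression in high-dimensional sparse models. \emph{Ann. Statist.} 39.

Belloni, A., Chernozhukov, V. and Kato, K. (2019). Valid post-selection inference in high-dimensional approximately sparse quantile regression models. \emph{J. Amer. Statist. Assoc.} 114.

Bradic, J. and Kolar, M. (2017). Uniform inference for high-dimensional quantile regression. arXiv:1702.06209.

Cai, T. and Low, M. (2004). Minimax estimation of linear functionals over nonconvex parameter spaces. \emph{Ann. Statist.} 32.

Chen, K., Lin, Y., Wang, Z. and Ying, Z. (2017). Nearly semiparametric efficient estimation of quantile regression. arXiv:1705.09599.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. \emph{Econom. J.} 21.

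Chernozhukov, V. and Hong, H. (2004). Likelihood estimation and inference in a class of nonregular econometric models. \emph{Econometrica} 72.

Collier, O., Comminges, L. and Tsybakov, A. (2017). Minimax estimation of linear and quadratic functionals on sparsity classes. \emph{Ann. Statist.} 45.

Giessing, A. and Wang, J. (2023). Debiased inference on heterogeneous quantile treatment effects with regression rank scores. \emph{J. R. Stat. Soc. B} 85. arXiv:2102.01753.

Hardy, G. H. (1916). Weierstrass's non-differentiable function. \emph{Trans. Amer. Math. Soc.} 17.

Jankov\'a, J. and van de Geer, S. (2018). Semiparametric efficiency bounds for high-dimensional models. \emph{Ann. Statist.} 46.

Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. \emph{J. Mach. Learn. Res.} 15.

Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.

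Newey, W. and Powell, J. (1990). Efficient estimation of linear and type I censored regression models under conditional quantile restrictions. \emph{Econometric Theory} 6.

Oliveira, R. I. (2016). The lower tail of random quadratic forms with applications to ordinary least squares. \emph{Probab. Theory Related Fields} 166.

Sun, J. and Xia, Y. (2025). Minimax rate-optimal inference for individualized quantile treatment effects in high-dimensional models. arXiv:2503.18523.

van de Geer, S. (2019). On the asymptotic variance of the debiased Lasso. \emph{Electron. J. Stat.} 13.

van der Vaart, A. and Wellner, J. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

Yan, Y., Wang, X. and Zhang, R. (2023). Confidence intervals and hypothesis testing for high-dimensional quantile regression: convolution smoothing and debiasing. \emph{J. Mach. Learn. Res.} 24.
\par}

\newpage
\appendix
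\begin{center}{\Large Supplementary Materials}\end{center}

\section{Notation}

Constants $C,c>0$ do not depend on $n$, $m$ or $P$. \emph{We write $A\lesssim B$ if $A\le m^CB$ for all large $n$.} ``With high probability'' (w.h.p.) means with probability tending to one, uniformly over the model. We represent $Y=Q(U|X)$ with $U$ uniform and independent of $X$, so that $\psi_u=u-\one\{U\le u\}$. We put $\Delta_u=\hat\theta(u)-\theta(u)$ and $\phi^\circ_t=S_{v^{\{t\},t}}$.

Let $r_f=h^\beta=r/\sqrt h$. For large $n$, Condition~\ref{c:growth} and the choice of $\kappa$ give
\begin{equation}\label{eq:rates}
sL\le n^{4/9},\quad r^{\beta_1}\le r_f\le n^{-1/6},\quad Nr\le n^{-c},\quad N\le n^{1/3},\quad \sqrt n\,N^{-1-\beta_1}\to0 .
\end{equation}
Also $\sqrt n\,rr_f=(sL/n^{2\beta/(4\beta+1)})^{(4\beta+1)/(4\beta+2)}\le e^{-m/2}$. Hence $A\lesssim B$ implies $A\to0$ whenever $B$ is $\sqrt n\,rr_f$ or a negative power of $\log n$.

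Call a level \emph{interior} if it is in $\T$ and at distance at least $(b-a)/N$ from $a$ and $b$. All levels in Step 1 are interior. On $(Q(a|x),Q(b|x))$ the distribution function $F(\cdot|x)$ has density $1/q_{F(\cdot|x)}(x)$. This density lies in $[1/M,M]$ and has $C^\beta$-norm at most $C$. Let $c_0=(b-a)/(2M)$. If $u$ is interior and $|y|\le c_0/N$, then $Q(u|x)+y$ lies in that interval, and
\begin{equation}\label{eq:taylor}
|F(Q(u|x)+y\,|\,x)-u-f_u(x)y|\le C|y|^{1+\beta_1}.
\end{equation}
By Condition~\ref{c:design} and \eqref{eq:rates},
\begin{equation}\label{eq:tail}
\PP\{|X'\delta|>c_0/N\}\le e^{-n^c}\qquad\text{for nonrandom }\delta\text{ with }\|\delta\|_2\lesssim r .
\end{equation}

Let $u_1<\dots<u_k$ be the points of $J$, and put $u_0=0$ and $u_{k+1}=1$. The Brownian bridge covariance satisfies
\begin{equation}\label{eq:bridge}
g'\Gamma^{-1}g=\sum_{j=0}^k\frac{(g_{u_{j+1}}-g_{u_j})^2}{u_{j+1}-u_j},\qquad\text{where } g_{u_0}=g_{u_{k+1}}=0 .
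\end{equation}
Thus the eigenvalues of $\Gamma$ lie in $[c/m,m]$, and $\|v\|_2^2\lesssim I(v)\lesssim\|v\|_2^2$. Finally,
\begin{equation}\label{eq:repro}
\E[S_v\psi_u\mid X]=g_{v,u}=f_u(X)X'v_u,\qquad u\in J .
\end{equation}

\section{Auxiliary results}

\begin{lemma}[The population program]\label{lem:pop}
The following hold for every value $\gamma\ge0$ of the penalty, with constants free of $\gamma$.
\begin{itemize}
\item[(i)] For every array $v$, $z'v_t=\E[\phi^\gw_tS_v]$ and $|z'v_t-I(v^{J,t},v)|\le\gamma\|v\|_1$.
\item[(ii)] $I(v^{J,t})\le H(t,t)\le C$ and $\gamma\|v^{J,t}\|_1\le C$.
\item[(iii)] $\E(\phi_t-\phi_{t'})^2\le C|t-t'|$, and the same holds for $\phi^\circ$ and $\phi^\gw$.
\item[(iv)] Let $\tilde I$ be a positive semidefinite quadratic form with
\begin{equation}\label{eq:close}
|\tilde I(v)-I(v)|\le\epsilon\{I(v)+\gamma^2\|v\|_1^2\}\quad\text{for all }v,
\end{equation}
where $\epsilon\le c$. Then the program with $\tilde I$ in place of $I$ has a solution. All solutions $\tilde v^t$ satisfy $\tilde I(\tilde v^t-v^{J,t})\le C\epsilon$ and $|\tilde I(\tilde v^t,\tilde v^{t'})-I(v^{J,t},v^{J,t'})|\le C\sqrt\epsilon$.
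\item[(v)] For every array $v$, $\|v_u\|_2\le CI(v)^{1/2}$ and
\[
\|v_u-v_{u'}\|_2\le C\|g_{v,u}-g_{v,u'}\|_{L_2}+C|u-u'|^{\beta_1}I(v)^{1/2}\le C|u-u'|^{1/2}I(v)^{1/2}.
\]
\end{itemize}
\end{lemma}

\begin{lemma}[Nuisance estimates]\label{lem:nuis}
W.h.p., $\|\Delta_u\|_2\lesssim r$ and $\|\Delta_u\|_1\lesssim\sqrt s\,r$ at all levels of Step 1, and $\|\hat\vartheta_u-\dot\theta(u)\|_2\lesssim r_f$ for all $u\in\UU$.
\end{lemma}

\begin{lemma}[The sample program]\label{lem:form}
W.h.p., $\hat I$ satisfies \eqref{eq:close} with $\epsilon=n^{-1/20}$ for all $J$ in Step 3.
\end{lemma}

The last two lemmas concern regime (a) of Theorem~\ref{thm:minimax}, with $J=\KK$. Choose $C_0$ so that $\PP\{\|X\|_\infty>C_0\sqrt L\}\le n^{-2}$. Let $P_0$ be the law of $(X,U)$ given $\|X\|_\infty\le C_0\sqrt L$. Any law of $(X,U)$ induces a law of $(Y,X)$ through $Y=Q(U|X)$, where $Q$ is the CQF of $P$.

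\begin{lemma}[Submodels]\label{lem:sub}
There are linear maps $v\mapsto\bar v(\cdot)$ and $v\mapsto\bar S_v$, and laws $dP_v=\Lambda_v\,dP_0$ for $\|v\|_1\le2s$, with the following properties for large $n$.
\begin{itemize}
\item[(i)] $\bar v(\tau)=\sum_uc_u(\tau)v_u$, where on $\T$ the $c_u$ are nonnegative, sum to at most one, and have first three derivatives $\lesssim1$. The CQF of $P_v$ on $\T$ is $x'(\theta+\bar v/\sqrt n)$, and $P_v$ satisfies Conditions~\ref{c:design} and~\ref{c:smooth} with constant $2M$.
\item[(ii)] $\sup|\Lambda_v-1|\lesssim n^{-1/18}$, $\E[\bar S_v|X]=0$, $\|\bar S_v\|_{L_4(P)}\lesssim\|v\|_2$, and
\[
\|\Lambda_v-1-\bar S_v/\sqrt n\|_{L_2(P_0)}\lesssim\|v\|_2^2/n .
\]
\item[(iii)] $\|\bar S_v-S_v\|_{L_2(P)}+\sup_{\tau\in\T}\|\bar v(\tau)-\II_\KK v(\tau)\|_2\le Cm^{-1/2}I(v)^{1/2}$.
\end{itemize}
\end{lemma}

\begin{lemma}[Sparse mixtures imitate dense directions]\label{lem:mix}
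Let $I(v)=O(1)$ and $\|v\|_1=O(s/L)$. There is a random array $\delta$ such that $\|\E_\delta P^n_{v+\delta}-P_v^n\|_{TV}\to0$ and, almost surely,
\begin{equation}\label{eq:prior}
\|v+\delta\|_0\le s/2,\qquad \|\delta\|_2^2\le\|\delta\|_1\le s,\qquad \max_u|z'\delta_u|\le L^{-1/4}.
\end{equation}
\end{lemma}

We also use the following case of the H\'ajek--Le Cam minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5). Suppose that laws $P_{n,y}$, $y\in\R^k$, satisfy $\log(dP_{n,y}/dP_{n,0})=y'\xi_n-\frac12y'\Sigma y+o_P(1)$ and $\xi_n\leadsto N(0,\Sigma)$ under $P_{n,0}$. Then, for any statistics $T_n\in\R^k$,
\begin{equation}\label{eq:lam}
\sup_{\mathcal Y\text{ finite}}\ \liminf_n\ \max_{y\in\mathcal Y}\ \E_{n,y}\,\ell(\|T_n-\Sigma y\|_\infty)\ \ge\ \E\,\ell(\|N(0,\Sigma)\|_\infty).
\end{equation}

\section{Proofs of the results in the main text}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:weak}}]
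\textbf{Expansion on the grids.} Fix a rotation, and condition on the first two folds and the event of Lemma~\ref{lem:nuis}. There are $O(N)$ pairs $(J,t)$. There are also $O(N)$ vectors $\delta$ among the $\Delta_u$, the $\hat\vartheta_u-\dot\theta(u)$ and the $v_u^{J,t}$. By Chebyshev's inequality and $N=o(n)$, all of these satisfy $\PP_3(X'\delta)^4\le C\|\delta\|_2^4$ w.h.p. By \eqref{eq:tail}, w.h.p.\ $|X_i'\Delta_u|\le c_0/N$ for all $u$ and all $i$ in the third fold. Clipping gives
\begin{equation}\label{eq:clip}
|\hat f_u(X)-f_u(X)|\lesssim|X'(\hat\vartheta_u-\dot\theta(u))| .
\end{equation}
Let $w=\Gamma^{-1}g_{v^{J,t}}$. By Lemmas~\ref{lem:pop}(iv) and~\ref{lem:form}, w.h.p.\ all programs \eqref{eq:dual} have solutions, and
\[
\PP_3\|\hat w\|_2^2\lesssim1,\qquad
\PP_3\|\hat w-w\|_2^2\lesssim\hat I(\hat v^{J,t}-v^{J,t})+r_f^2\lesssim n^{-1/20}.
\]
Put $R_u=F(X'\hat\theta(u)|X)-u$ and $\tilde\psi_u=F(X'\hat\theta(u)|X)-\one\{Y\le X'\hat\theta(u)\}$. Then
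\[
\widehat Q^J(t)-z'\theta(t)-\PP_3w'\psi
=\underbrace{z'\Delta_t-\PP_3\hat w'R}_{\mathbf I}
+\underbrace{\PP_3(\hat w-w)'\tilde\psi}_{\mathbf{II}}
+\underbrace{\PP_3w'(\tilde\psi-\psi)}_{\mathbf{III}} .
\]

\textbf{Bound on I.} The optimality conditions of \eqref{eq:dual} give $\|\PP_3\hat w_u\hat f_uX-z\one\{u=t\}\|_\infty\le\gamma$. By \eqref{eq:taylor}, \eqref{eq:clip} and Cauchy--Schwarz,
\[
|\mathbf I|\le\gamma\sum_u\|\Delta_u\|_1+\sum_u\PP_3|\hat w_u|\big\{|\hat f_u-f_u||X'\Delta_u|+C|X'\Delta_u|^{1+\beta_1}\big\}
\lesssim\frac1{\sqrt n\log n}+rr_f .
\]

\textbf{Bound on II.} Condition also on the covariates of the third fold. The weights are then fixed, and the vectors $\tilde\psi$ are independent, centered and bounded entrywise by one. Hoeffding's inequality and a union bound give $\sqrt n\max_{J,t}|\mathbf{II}|\lesssim n^{-1/40}\sqrt{\log n}$ w.h.p.

\textbf{Bound on III.} Given $X$, the variable $\tilde\psi_u-\psi_u$ is centered with variance at most $|R_u|$. By \eqref{eq:taylor} and \eqref{eq:tail}, $n\E\,\mathbf{III}^2\lesssim r$. Hence $n\E\max_{J,t}\mathbf{III}^2\lesssim Nr\le n^{-c}$.

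Averaging over the rotations yields
\begin{equation}\label{eq:grid}
\max_{J,t}\big|\sqrt n\{\widehat Q^J(t)-z'\theta(t)\}-\GG_nS_{v^{J,t}}\big|=o_P(1).
\end{equation}

\textbf{Tightness.} The fourth moments of $\phi_t$ and $\phi_t^\circ$ are $\lesssim1$, and distinct grid points satisfy $|t-t'|^2\ge cn^{-2/3}$. So Lemma~\ref{lem:pop}(iii) gives, on the grid,
\[
\E\{\GG_n(\phi_t-\phi_{t'})\}^4\le3\{\E(\phi_t-\phi_{t'})^2\}^2+\E(\phi_t-\phi_{t'})^4/n\le C|t-t'|^2,
\]
and likewise for $\phi^\circ$. Linear interpolation preserves this bound up to a constant. By the Kolmogorov--Chentsov theorem, the $C^{1/5}(\T)$-norms of $\GG_n\phi$, $\II_\UU\GG_n\phi^\circ$ and $\GG_P$ have bounded expectations.

\textbf{Conclusion.} It follows that $\|(\II_\UU-\II_\KK)\GG_n\phi^\circ\|_\infty=O_P(m^{-1/5})$. Conditions~\ref{c:design} and~\ref{c:smooth} give $\|\dot\theta(\tau)-\dot\theta(\tau')\|_2\le C|\tau-\tau'|^{\beta_1}$. Hence $\|\II_\UU z'\theta-z'\theta\|_\infty\le CN^{-1-\beta_1}=o(n^{-1/2})$. Together with \eqref{eq:grid}, this proves (i).

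The functions $K_P$ are bounded and equicontinuous. So every sequence of laws has a subsequence along which $K_P$ converges uniformly. Along it, Lyapunov's theorem and tightness show that $\GG_n\phi$ and $\GG_P$ have the same Gaussian limit $\GG$. This proves (ii).

Part (iii) holds at the knots by Lemma~\ref{lem:pop}(ii), and it extends to $\T$ by Lemma~\ref{lem:pop}(iii).

For (iv), view $K_P$ as a matrix on the knots. Lemmas~\ref{lem:pop}(iv) and~\ref{lem:form} give $\|\widehat K^{1/2}-K_P^{1/2}\|_{op}\le\|\widehat K-K_P\|_{op}^{1/2}\lesssim n^{-1/80}$ w.h.p. So the conditional law of $\II_\KK\xi$ tends to that of $\GG$ in probability. Since $\GG$ is a nonzero centered Gaussian element of $C(\T)$, the distribution function of $\|\GG\|_\infty$ is continuous and strictly increasing on $[0,\infty)$. Thus $\hat c$ converges to its $(1-\alpha)$-quantile, and (iv) follows from (ii).
\end{proof}

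\begin{proof}[\textbf{Proof of Theorem~\ref{thm:oracle}}]
Let $v$ be an array on $\KK$ and let $u,u'$ be knots. Let $A$ be the symmetric part of $v_{u'}\dot\theta(u)'-v_u\dot\theta(u')'$. Then $A$ has rank at most four, and
\[
g_{v,u'}-g_{v,u}=\frac{X'AX}{q_u(X)q_{u'}(X)} .
\]
The matrix $-\Pi_uA\Pi_u$ is the symmetric part of $(\Pi_uv_u)(\Pi_u\dot\theta(u'))'$. The symmetric part of $xy'$ has squared Frobenius norm at least $\|x\|_2^2\|y\|_2^2/2$. Condition~\ref{c:quad} therefore gives
\[
\E(g_{v,u'}-g_{v,u})^2\ge c\|\Pi_uA\Pi_u\|_F^2\ge c\,\|\Pi_uv_u\|_2^2\,\|\Pi_u\dot\theta(u')\|_2^2 .
\]
The sum in \eqref{eq:bridge} does not increase when knots are deleted. Hence, for every interval $B$,
\[
I(v)\ge c\,\mathcal E(B)\min_{u\in B\cap\KK}\|\Pi_uv_u\|_2^2 .
\]
We have $\|\dot\theta(u)\|_2\ge c$, so $\|\Pi_u-\Pi_t\|_{op}\le C|u-t|^{1/2}$. By Lemma~\ref{lem:pop}(v), $\|\Pi_uv_u-\Pi_tv_t\|_2^2\le C|u-t|I(v)$. It follows that $\|\Pi_tv_t\|_2^2\le C\varrho I(v)$ at every knot $t$.

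Write $v_t=\lambda\dot\theta(t)+\Pi_tv_t$ with $\lambda\in\R$. Since $f_t(X)X'\dot\theta(t)=1$, identity \eqref{eq:repro} yields
\[
|z'v_t-\E[\phi_t^\orc S_v]|=\big|z'\Pi_tv_t-z'\dot\theta(t)\,\E[f_t(X)X']\Pi_tv_t\big|\le C\{\varrho I(v)\}^{1/2}.
\]
Consequently
\[
\LL_{t,\gamma}(v)=\tfrac12\E(S_v-\phi_t^\orc)^2-\tfrac12\E(\phi_t^\orc)^2+\gamma\|v\|_1+O\big(\{\varrho I(v)\}^{1/2}\big).
\]
The array $v^\orc_u=z'\dot\theta(t)\,\Gamma_{ut}\,\dot\theta(u)$ has $S_{v^\orc}=\phi_t^\orc$. Each $\dot\theta(u)$ is a limit of $2s$-sparse difference quotients and so is $2s$-sparse. Thus $\gamma\|v^\orc\|_1\le C\gamma m\sqrt s\to0$.

The inequality $\LL_{t,\gamma}(v^{\KK,t})\le\LL_{t,\gamma}(v^\orc)$ now gives $\E(\phi_t-\phi_t^\orc)^2\le C\varrho^{1/2}+o(1)$. Both families are H\"older of order $1/2$ in $L_2$, so the bound extends to $\T$. Cauchy--Schwarz completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Examples~\ref{ex:rough} and~\ref{ex:hqte}}]
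The function $\omega$ and its partial sums are bounded by one and have uniformly bounded $C^{3/4}$-norms. Moreover $\omega$ is nowhere differentiable (Hardy, 1916). Let $q^0=(\Phi^{-1})'>2$. Then $q_\tau(x)=q^0(\tau)+x_2\omega(\tau)\ge1$, and Conditions~\ref{c:design}--\ref{c:smooth} follow. Also $\Omega_\tau e_3=\frac13\E[f_\tau^2]e_3$ with $f_\tau\le1$, which gives the bound on $H$.

By independence,
\[
\E(X'AX)^2\ge\Big(A_{11}+\tfrac13\sum_{j\ge2}A_{jj}\Big)^2+c\,(\|A\|_F^2-A_{11}^2).
\]
If $A$ has rank at most four, then $(\sum_{j\ge2}A_{jj})^2\le4(\|A\|_F^2-A_{11}^2)$. This gives Condition~\ref{c:quad}.

Next, $\|\Pi_t\dot\theta(t')\|_2\ge c\,|(\omega/q^0)(t')-(\omega/q^0)(t)|$. The function $\omega/q^0$ has unbounded variation on every interval. By Cauchy--Schwarz, each interval therefore has fixed partitions for which the sum defining $\mathcal E$ is arbitrarily large. Such a sum changes little if its points are moved to nearby knots, or if $\omega$ is replaced by a long partial sum. Cover $\T$ by finitely many short intervals. We get $\varrho\to0$ for the full series, and $\limsup_n\varrho$ arbitrarily small for long partial sums. Theorem~\ref{thm:oracle} applies to all these models with one constant $C$, which proves Example~\ref{ex:rough}.

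In Example~\ref{ex:hqte}, the objective splits into one program for each arm. The quadratic part for arm $d$ is $\pi_d$ times that of the conditional law given $D=d$. So the solution and the covariance are $\pi_d^{-1}$ times those of the conditional law. The two scores have disjoint supports, and their covariances add.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:minimax}}]
It suffices to argue along subsequences on which $K_P\to K$ and $z'\dot\theta\to\zeta$ uniformly. Let $\GG$ be the Gaussian process with covariance $K$.

\textbf{Upper bound.} Let $P'\in\mathcal N_n(P)$. Define the densities $f_u$ of both laws on all of $\R^p$ by clipping $x'\dot\theta(u)$ to $[1/(2M),2M]$. By Cauchy--Schwarz, changing the densities alters $I(v)$ by $\lesssim n^{-1/4}\|v\|_2^2$, and changing the law of $X$ alters it by $\lesssim n^{-1/8}\|v\|_2^2$. Lemma~\ref{lem:pop}(iv) gives $K_{P'}\to K$, uniformly over $\mathcal N_n(P)$. Theorem~\ref{thm:weak}, with $2M$ in place of $M$, then gives $\mathcal R_n(\widehat Q)\to\E\ell(\|\GG\|)$.

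\textbf{Reduction of the lower bound.} Fix $k$. Let $\Sigma_{ij}=\iint K\,d\nu_id\nu_j$ for $i,j\le k$, and put $\nu_y=\sum_{i\le k}y_i\nu_i$. We construct laws $P_{n,y}$ of the sample that satisfy the hypothesis of \eqref{eq:lam}. Each will be within $o(1)$ in total variation of a mixture of laws $(P')^n$, where $P'\in\mathcal N_n(P)$ and, uniformly over the mixture,
\begin{equation}\label{eq:shift}
\sup_{\tau\in\T}\Big|\sqrt n\,z'\{\theta_{P'}(\tau)-\theta_P(\tau)\}-\int K(\tau,\cdot)\,d\nu_y\Big|\to0 .
\end{equation}
Given an estimator $T$, apply \eqref{eq:lam} to $T_n=\big(\sqrt n\int(T-z'\theta_P)\,d\nu_i\big)_{i\le k}$. As $\ell$ is bounded and uniformly continuous,
\[
\liminf_n\mathcal R_n(T)\ge\E\,\ell\Big(\max_{i\le k}\Big|\int\GG\,d\nu_i\Big|\Big).
\]
Letting $k\to\infty$ gives the lower bound.

\textbf{Construction in regime (a).} Write $v^t=v^{\KK,t}$, and let $v_*^t$ minimize $\LL_{t,\gamma_*}$. By strong convexity and $\gamma\le\gamma_*$,
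\[
\tfrac12I(v_*^t-v^t)\le\LL_{t,\gamma}(v_*^t)-\LL_{t,\gamma}(v^t)\le\LL_{t,\gamma_*}(v_*^t)-\LL_{t,\gamma}(v^t).
\]
So the average of $I(v_*^t-v^t)$ over the knots is at most $\mathrm{gap}(s)$. By Lemma~\ref{lem:pop}(iii), the map $t\mapsto I(v_*^t-v^t)^{1/2}$ is H\"older with a bounded constant. Hence $\max_tI(v_*^t-v^t)\to0$. Lemma~\ref{lem:pop}(ii) gives $\|v_*^t\|_1\le Cs/L$, so $\gamma\|v_*^t\|_1\to0$.

Interpolate the arrays $v_*^t$ in $t$ by $\II_\KK$, and put $v_y=\int v_*^\tau\,d\nu_y(\tau)$. Then $I(v_y)=O(1)$, $\|v_y\|_1=O(s/L)$, and $S_{v_y}=\int\phi_\tau\,d\nu_y+o(1)$ in $L_2$. By Lemmas~\ref{lem:pop}(i) and~\ref{lem:sub}(iii), uniformly in $\tau$,
\begin{equation}\label{eq:target}
z'\bar v_y(\tau)=\E[\phi_\tau S_{v_y}]+o(1)=\int K(\tau,\cdot)\,d\nu_y+o(1),\qquad \E_{P_0}\bar S_{v_y}^2\to y'\Sigma y .
\end{equation}
Take $P_{n,y}=P_{v_y}^n$. Expanding the logarithm and using Lemma~\ref{lem:sub}(ii), we get under $P_0^n$
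\[
\sum_i\log\Lambda_{v_y}(X_i,U_i)=n^{-1/2}\sum_i\bar S_{v_y}(X_i,U_i)-\tfrac12y'\Sigma y+o_P(1).
\]
The sum on the right is linear in $y$ and asymptotically normal by Lyapunov's theorem.

Lemma~\ref{lem:mix} supplies the mixture. By \eqref{eq:prior} and Lemma~\ref{lem:sub}, each $P_{v_y+\delta}$ lies in $\mathcal P(s,2M)$. Both distances in the definition of $\mathcal N_n(P)$ are $\lesssim\sqrt{s/n}\le n^{-5/18}$. Finally, \eqref{eq:shift} follows from \eqref{eq:target} and $\sup_\tau|z'\bar\delta(\tau)|\le L^{-1/4}$.

\textbf{Construction in regime (b).} By Theorem~\ref{thm:oracle}, $K(\tau,\tau')=\zeta(\tau)\zeta(\tau')(\tau\wedge\tau'-\tau\tau')$. Let $g_y(u)=\int\zeta(\tau)(\tau-\one\{u\le\tau\})\,d\nu_y(\tau)$. Let $g_{y,m}$ be its projection in $L_2[0,1]$ onto the span of $\cos(j\pi u)$, $1\le j\le m$. Then $g_{y,m}\to g_y$ in $L_2$, $\int g_y^2=y'\Sigma y$, and $g_{y,m}$ and its first three derivatives are $\lesssim1$.

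Keep the law of $X$, and give $U$ the density $1+g_{y,m}/\sqrt n$, independently of $X$. The product laws satisfy the hypothesis of \eqref{eq:lam}, by the same expansion as in (a). The quantile function $A$ of $U$ satisfies
\[
A(\tau)=\tau-n^{-1/2}\int_0^\tau g_y+o(n^{-1/2})
\]
uniformly, and the first three derivatives of $A(\tau)-\tau$ are $\lesssim n^{-1/2}$. For large $n$ we have $A(\T)\subset\T^+$, so the new coefficient curve is $\theta\circ A$. It is $s$-sparse and satisfies Condition~\ref{c:smooth} with $2M$. Its derivative differs from $\dot\theta$ by $\lesssim n^{-\beta_1/2}$, so the new law lies in $\mathcal N_n(P)$. Relation \eqref{eq:shift} holds because $-\zeta(\tau)\int_0^\tau g_y=\int K(\tau,\cdot)\,d\nu_y$. No mixing is needed.

\textbf{Comparison with $H$.} It suffices to show that $\E[\phi_t^\gw\phi_{t'}]=K_P(t,t')+o(1)$ uniformly over knots. In regime (a), Lemma~\ref{lem:pop}(i) gives $|\E[(\phi_t^\gw-\phi_t)S_{v_*^{t'}}]|\le\gamma\|v_*^{t'}\|_1\to0$, and $S_{v_*^{t'}}-\phi_{t'}\to0$ in $L_2$. In regime (b), argue in the same way with the array $v^\orc$ for $t'$ in place of $v_*^{t'}$.
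\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:gap}}]
The function $V$ is nonincreasing, and $0\le V\le C$ by Lemma~\ref{lem:pop}(ii). Both $\gamma$ and $\gamma_*$ are proportional to $1/s$. Frullani's integral bounds $\int\mathrm{gap}(s)\,ds/s$ by $V(0)\log(\gamma_*/\gamma)\le C\log L$.

For (ii), let $v_0^t$ be the minimizer and $\tilde v^t$ its approximation. Then $\|\tilde v^t\|_1\le sL^{-3/2}\|\tilde v^t\|_2\lesssim sL^{-3/2}$, and
\[
\mathrm{gap}(s)\le V(0)-V(\gamma_*)\le\max_t\{I(\tilde v^t-v_0^t)+2\gamma_*\|\tilde v^t\|_1\}\to0 .\qedhere
\]
\end{proof}

\section{Proofs of the results in the supplementary materials}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:pop}}]
(i) By \eqref{eq:repro}, $\E[\phi_t^\gw S_v]=z'\Omega_t^{-1}\Omega_tv_t$. The second claim is the optimality condition.

(ii) The eigenvalues of $\Omega_t$ lie in $[c,C]$, so $H(t,t)\le C$. For $v=v^{J,t}$, optimality along the ray through $v$ gives $I(v)+\gamma\|v\|_1=z'v_t\le H(t,t)^{1/2}I(v)^{1/2}$.

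(iii) After rescaling, $\phi_t^\circ=f_t(X)X'y_t\,\psi_t$, where $y_t$ minimizes $\frac12y'\Omega_ty-z'y+\gamma\|y\|_1$ and $\|y_t\|_2\le C$. Monotonicity of the subdifferential gives $(y_t-y_{t'})'(\Omega_ty_t-\Omega_{t'}y_{t'})\le0$. Hence
\[
\|y_t-y_{t'}\|_2\le C\|\Omega_t-\Omega_{t'}\|_{op}\le C|t-t'|^{1/2}.
\]
Also $|f_t-f_{t'}|\le C|t-t'|^{1/2}$ and $\E[(\psi_t-\psi_{t'})^2|X]\le|t-t'|$. This proves the claim for $\phi^\circ$, and for $\phi^\gw$ on taking $\gamma=0$.

For knots $t,t'$ let $d=v^{\KK,t}-v^{\KK,t'}$. Monotonicity and (i) give
\[
I(d)\le z'(d_t-d_{t'})=\E[(\phi_t^\gw-\phi_{t'}^\gw)S_d]\le C|t-t'|^{1/2}I(d)^{1/2}.
\]
The resulting bound passes to the interpolant.

(iv) Let $\|v\|_*=I(v)^{1/2}+\gamma\|v\|_1$. By (i) and (ii), $\LL_{t,\gamma}(v)\ge\|v\|_*-C_1$ for a constant $C_1$. On the ball $\|v\|_*\le C_1+1$ the two objectives differ by at most $C\epsilon$. For small $\epsilon$ the perturbed objective is thus positive on the boundary of the ball, and it vanishes at zero. By convexity it has minimizers, and all of them lie in the ball. Therefore
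\[
\tfrac12I(\tilde v^t-v^{J,t})\le\LL_{t,\gamma}(\tilde v^t)-\LL_{t,\gamma}(v^{J,t})\le C\epsilon .
\]
Both claims follow from this bound, \eqref{eq:close} and polarization.

(v) By \eqref{eq:bridge} and Cauchy--Schwarz, $\E g_{v,u}^2\le I(v)$ and $\E(g_{v,u}-g_{v,u'})^2\le|u-u'|I(v)$. Now use $X'v_u=q_u(X)g_{v,u}$ with Conditions~\ref{c:design} and~\ref{c:smooth}.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:nuis}}]
\textbf{The pilot.} The argument follows Belloni and Chernozhukov (2011). Let $\lambda=m\sqrt{L/n}$ and
\[
l_\delta=\rho_u(Y-X'\theta(u)-X'\delta)-\rho_u(Y-X'\theta(u)).
\]
By sub-Gaussianity, w.h.p.\ $\|\PP_1X\psi_u\|_\infty\le\lambda/2$ at all levels used. Since $l_\delta\ge-\psi_uX'\delta$, it follows that $\|\Delta_u\|_1\le4\sqrt s\|\Delta_u\|_2$.

The loss $l_\delta$ is a contraction of $X'\delta$ that vanishes at zero. Let $\varepsilon_i$ be independent random signs. Symmetrization and the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) give, for $x,R>0$,
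\[
\E\exp\Big(x\sup_{\|\delta\|_1\le R}\Big|\sum_i(l_{\delta,i}-\E l_\delta)\Big|\Big)
\le\E\exp\Big(4xR\Big\|\sum_i\varepsilon_iX_i\Big\|_\infty\Big)\le2p\,e^{Cnx^2R^2}.
\]
Put $r_0=m^2r$ and $R=4\sqrt s\,r_0$. By Markov's inequality and a union bound, w.h.p.\ $\sup_{\|\delta\|_1\le R}|\PP_1l_\delta-\E l_\delta|\le Crr_0$ at all levels used. If $\|\delta\|_2=r_0$, then by \eqref{eq:tail}
\[
\E l_\delta=\E\int_0^{X'\delta}\{F(X'\theta(u)+y|X)-u\}\,dy\ge\frac{\E[(X'\delta)^2\one\{|X'\delta|\le c_0/N\}]}{2M}\ge cr_0^2 .
\]
When $\|\delta\|_2=r_0$ and $\|\delta\|_1\le R$, the penalized objective at $\theta(u)+\delta$ therefore exceeds its value at $\theta(u)$ by at least $r_0r(cm^2-C-4m)>0$. By convexity, $\|\Delta_u\|_2<r_0$.

\textbf{The pseudo-response.} Condition on the first fold and on the event just described. The difference quotient in Step 2 is within $\lesssim\sqrt r+r^{\beta_1/2}$ of $\dot\theta(u)$ in $\ell_2$. Hence $\|(\tilde q_u-q_u)^2\|_{L_2}\lesssim r_f$.

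Suppose that $|X'\Delta_u|\le c_0/N$. Then the three thresholds in $Z_u$ lie in $(Q(a|X),Q(b|X))$. The difference formula is exact for quadratics, so
\[
|\E[Z_u|X]-f_u|\le C(h^\beta+|X'\Delta_u|^{\beta_1}),\qquad \PP\{Z_u\ne0\mid X\}\le Ch .
\]
In all cases $|Z_u|\le2/h$, and by \eqref{eq:tail} the remaining event contributes negligibly. Let $\xi=\tilde Y_u-X'\dot\theta(u)$. Then
\[
\E[\xi|X]=-(\tilde q_u-q_u)^2/q_u-\tilde q_u^2\{\E[Z_u|X]-f_u\},\qquad\text{so}\qquad\|\E[\xi|X]\|_{L_2}\lesssim r_f .
\]
Moreover $\E|\xi X_j|^k\le k!\,(Cm^2)^kh^{1-k}$ for $k\ge2$. Now let $\lambda=m^3\sqrt{L/(nh)}=m^3r_f/\sqrt s$. Since $L/(nh)\le r_f^2\to0$, Bernstein's inequality gives, w.h.p.\ and for all $u\in\UU$,
\[
\|\PP_2\xi X-\E\xi X\|_\infty\le\lambda/2,\qquad \max_{j,k}|\PP_2X_jX_k-\E X_jX_k|\le C\sqrt{L/n}.
\]

\textbf{The Lasso step.} Put $\delta=\hat\vartheta_u-\dot\theta(u)$. As $\dot\theta(u)$ is $2s$-sparse, optimality of $\hat\vartheta_u$ yields
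\[
\tfrac12\PP_2(X'\delta)^2+\tfrac\lambda2\|\delta\|_1\le2\lambda\sqrt{2s}\,\|\delta\|_2+C\|\E[\xi|X]\|_{L_2}\|\delta\|_2\lesssim r_f\|\delta\|_2 .
\]
In particular $\|\delta\|_1\lesssim\sqrt s\|\delta\|_2$. Since $s\sqrt{L/n}\le n^{-1/18}$, this gives $\PP_2(X'\delta)^2\ge\|\delta\|_2^2/(2M)$. Hence $\|\delta\|_2\lesssim r_f$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:form}}]
Condition on the first two folds and on the event of Lemma~\ref{lem:nuis}. Let $\bar I$ be the conditional mean of $\hat I$. By \eqref{eq:clip}, $|\bar I(v)-I(v)|\lesssim r_f\|v\|_2^2$.

Let $k=\lceil\gamma^{-2}\rceil$, so that $\sqrt{kL/n}\le2n^{-1/18}\log n$. For fixed $v$, the summands of $\hat I(v)$ have sub-exponential norm $\lesssim\|v\|_2^2$. Take a $1/4$-net of the unit sphere on each support of size at most $k$. These nets have at most $e^{CkL}$ points in total. By Bernstein's inequality, w.h.p.\ the form $R=\hat I-\bar I$ satisfies $|R(v)|\le\epsilon_0\|v\|_2^2$ for all $J$ and all $k$-sparse $v$, where $\epsilon_0\lesssim\sqrt{kL/n}$.

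We pass to general $v\neq0$ by Maurey's sampling argument, as in Oliveira (2016). Let $\xi$ equal $\|v\|_1\mathrm{sign}(v_j)e_j$ with probability $|v_j|/\|v\|_1$, where $j$ runs over the entries of $v$. Let $\bar\xi$ be the mean of $k$ independent copies. Then $\bar\xi$ is $k$-sparse, and
\[
\E R(\bar\xi)=(1-1/k)R(v)+\E R(\xi)/k,\qquad \E\|\bar\xi\|_2^2\le\|v\|_2^2+\|v\|_1^2/k .
\]
Hence $|R(v)|\le4\epsilon_0(\|v\|_2^2+\gamma^2\|v\|_1^2)$. The claim follows because $\|v\|_2^2\lesssim I(v)$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:sub}}]
\textbf{Definitions.} Let $v^0$ be the piecewise linear function on $[0,1]$ that equals $v_u$ at the knots and zero at $0$ and $1$. Continue it affinely beyond $[0,1]$. Let $\bar v$ be its convolution with a fixed smooth symmetric probability density, rescaled to the support $[-m^{-2},m^{-2}]$. Then $\bar v(0)=\bar v(1)=0$, and $\bar v$ has the form stated in (i).

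Let $\iota$ be a smooth map that is the identity on $\T$ and is constant on each side outside $[a-1/m,b+1/m]$, with $0\le\dot\iota\le1$ and $|\ddot\iota|\le Cm$. For large $n$ its range lies in $\T^+$. Suppressing the dependence on $x$, put
\[
G(u)=f_{\iota(u)}(x)\,x'\bar v(u),\qquad \bar S_v=-\dot G(U),\qquad e=\max_{u\in\KK}|x'v_u|/\sqrt n .
\]
The functions $G$ and $\dot G$, and the Lipschitz constant of $\dot G$, are all $\lesssim\sqrt n\,e$. Also $G(0)=G(1)=0$. This gives the two claims on $\bar S_v$ in (ii). On the support of $P_0$ we have $e\le2C_0s\sqrt{L/n}\le Cn^{-1/18}$.

\textbf{The laws.} For $u\in\T$ let
\[
R(u)=F\big(Q(u|x)+x'\bar v(u)/\sqrt n\,\big|\,x\big)-u-G(u)/\sqrt n .
\]
Extend $R$ linearly on $[0,a]$ and $[b,1]$, with $R(0)=R(1)=0$. The conditional density has a Lipschitz derivative on $Q(\T^+|x)$. Taylor expansion of the distribution function and of the density therefore gives $|R|+|\dot R|\lesssim e^2$.

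It follows that $A(u)=u+G(u)/\sqrt n+R(u)$ is an increasing bijection of $[0,1]$. Under $P_v$, let $X$ have its law under $P_0$, and let $U$ have conditional quantile function $A$. The CQF of $Y$ is then $Q(A(\tau)|x)$, which equals $x'\{\theta(\tau)+\bar v(\tau)/\sqrt n\}$ on $\T$. Condition~\ref{c:smooth} holds with $2M$ because $e\le Cn^{-1/18}$. Condition~\ref{c:design} holds with $2M$ because the truncation removes mass at most $n^{-2}$. Since $|A^{-1}(u)-u|\lesssim e$,
\[
\Big|\Lambda_v-1+\frac{\dot G(U)}{\sqrt n}\Big|=\Big|\frac1{\dot A(A^{-1}(U))}-1+\frac{\dot G(U)}{\sqrt n}\Big|\lesssim e^2 .
\]
Finally $\|e^2\|_{L_2}\lesssim\|v\|_2^2/n$. This proves (i) and (ii).

\textbf{The scores.} By homogeneity we may assume $I(v)=1$. Lemma~\ref{lem:pop}(v) with $\beta_1=1$ and \eqref{eq:bridge} give $\sup_{[0,1]}\|v^0\|_2^2+\int_0^1\|\dot v^0\|_2^2\le C$.

The derivatives of $\bar v$ and $v^0$ differ only within $m^{-2}$ of a knot. There the difference is bounded by the sum of the norms of the two adjacent slopes. Every cell has length at least $c/m$, so
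\begin{equation}\label{eq:moll}
\sup_{[0,1]}\|\bar v-v^0\|_2^2\le\int_0^1\|\dot{\bar v}-\dot v^0\|_2^2\le C/m .
\end{equation}
Between the extreme knots $v^0=\II_\KK v$. On the rest of $\T$ both are within $Cm^{-1/2}$ of the value at the nearest knot. This bounds the second term in (iii).

Let $G_1(u)=f_{\iota(u)}(x)x'v^0(u)$. Let $G_0$ be its piecewise linear interpolant at $\KK\cup\{0,1\}$. Given $X$, the variable $-\dot G_0(U)$ is a linear combination of the $\psi_u$, $u\in\KK$, and it satisfies \eqref{eq:repro}. So it equals $S_v$.

We compare derivatives in $L_2(P_X\otimes du)$. By \eqref{eq:moll}, $\|\dot G-\dot G_1\|_{L_2}\le Cm^{-1/2}$. On a cell between adjacent knots $u$ and $u'$,
\[
|\dot G_1-\dot G_0|\le Cm^{-1}\big(|x'v_u|+|x'v_{u'}|+|x'\dot v^0|\big).
\]
These cells contribute $O(1/m)$ to the norm. On $[0,u_1]$, where $u_1$ is the first knot,
\[
G_1(u)-G_0(u)=(f_{\iota(u)}-f_{u_1})\,(u/u_1)\,x'v_{u_1}.
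\]
The first factor is $O(1/m)$. Its derivative is bounded and vanishes outside a set of length $O(1/m)$. So this cell contributes $O(m^{-1/2})$, and the last cell is treated in the same way. This proves (iii).
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:mix}}]
Put $\eta=L^{-1/2}$ and index the entries of $v$ by $j$. Keep each entry with $|v_j|>\eta$. Replace every other entry, independently, by $\eta\,\mathrm{sign}(v_j)$ with probability $|v_j|/\eta$ and by zero otherwise. Call the result $v+\delta$.

The $\delta_j$ are independent and centered, with $|\delta_j|\le\eta$ and variances $\varsigma_j^2\le\eta(|v_j|\wedge\eta)$. Moreover
\[
\E\|v+\delta\|_0\le\|v\|_1/\eta=o(s),\qquad \E\|\delta\|_1\le2\|v\|_1=o(s),\qquad \E(z'\delta_u)^2\le C\eta^2 .
\]
So \eqref{eq:prior} holds with probability tending to one.

Let $\langle f,g\rangle=\E_{P_0}[fg/\Lambda_v]$. Let $A$ be the matrix of the bilinear form $(w,\tilde w)\mapsto\langle\bar S_w,\bar S_{\tilde w}\rangle$. Then $\|A\|_{op}\lesssim1$ by Lemma~\ref{lem:sub}(ii). Hoeffding's inequality gives $\|A\delta\|_\infty\lesssim\eta\sqrt L=1$ with probability tending to one. Also
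\[
\E\sum_j\varsigma_j^2(A\delta)_j^2=\sum_{j,k}\varsigma_j^2\varsigma_k^2A_{jk}^2\le\|A\|_{op}^2\sum_j\varsigma_j^4\le\|A\|_{op}^2\,\eta^2\|v\|_2^2\lesssim\eta^2 .
\]
Let $\mathcal A$ be the event on which \eqref{eq:prior} holds, $\eta\|A\delta\|_\infty\le1/2$, and $\sum_j\varsigma_j^2(A\delta)_j^2\le\eta$. Then $\PP(\mathcal A)\to1$. The required random array is $\delta$ conditioned on $\mathcal A$.

For $\delta\in\mathcal A$, Lemma~\ref{lem:sub}(ii) gives $\sqrt n(\Lambda_{v+\delta}-\Lambda_v)=\bar S_\delta+R_\delta$, where $\|R_\delta\|_{L_2}\lesssim s/\sqrt n\le n^{-1/18}$. Define the vector $\xi(\delta)$ by $\xi(\delta)'w=\langle\bar S_\delta+2R_\delta,\bar S_w\rangle$ for all $w$. Then $\|\xi(\delta)-A\delta\|_2\lesssim n^{-1/18}$. So, uniformly on $\mathcal A$ and for large $n$,
\begin{equation}\label{eq:xi}
\eta\|\xi(\delta)\|_\infty\le1,\qquad \sum_j\varsigma_j^2\xi_j(\delta)^2\to0 .
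\end{equation}
For $\delta,\tilde\delta\in\mathcal A$,
\[
\langle\Lambda_{v+\delta},\Lambda_{v+\tilde\delta}\rangle^n
=\Big(1+\frac{\langle\bar S_\delta+R_\delta,\bar S_{\tilde\delta}+R_{\tilde\delta}\rangle}n\Big)^n
\le\exp\Big\{\tfrac12\xi(\delta)'\tilde\delta+\tfrac12\xi(\tilde\delta)'\delta+o(1)\Big\}.
\]
Let $\chi^2$ be the chi-square divergence of the mixture from $P_v^n$, and let $\delta,\tilde\delta$ be independent unconditioned copies. We apply Cauchy--Schwarz and then integrate over $\tilde\delta$, using $e^x\le1+x+x^2$ for $|x|\le1$. By \eqref{eq:xi},
\[
1+\chi^2\le\frac{1+o(1)}{\PP(\mathcal A)^2}\,\E\big[\one_{\mathcal A}(\delta)\,e^{\xi(\delta)'\tilde\delta}\big]
\le(1+o(1))\sup_{\delta\in\mathcal A}\exp\Big\{\sum_j\varsigma_j^2\xi_j(\delta)^2\Big\}\to1 .
\]
Total variation is at most $\sqrt{\chi^2}$, which completes the proof.
\end{proof}

\end{document}
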